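# Asymptotically Optimal Multi-Armed Bandit Policies with a Credit Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost constrained bandit of Burnetas, Kanavetas and Katehakis, spending may never exceed the accumulated budget. We ask what is gained if a sample path may overdraw the budget by $B(n)=\beta n+n^\gamma$, while expected spending stays within budget at all times. Such credit adds no money on average, but it lowers the cost of learning. We determine the optimal coefficient of $\log n$ in the regret for every $\beta\ge0$ and $0<\gamma<1$, for Normal and Bernoulli populations and any number of cost constraints. One policy attains this coefficient at every parameter, including those with ties or degeneracy. For Normal populations and one cost we make the coefficient explicit. Sublinear credit helps exactly when the budget is slack. Linear credit can also help when the budget binds, and its value can be discontinuous in $\beta$. With two populations, any linear credit line permits bounded regret.

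## 1. Introduction

A decision maker samples one of $k$ independent populations in each period. The outcomes of population $\alpha$ are i.i.d. with unknown mean $\theta_\alpha\in\Theta_\alpha$. They are either Normal with known variance $\sigma_\alpha^2$, with $\Theta_\alpha=\mathbb R$, or Bernoulli, with $\Theta_\alpha=(0,1)$. Let $\Theta=\prod_\alpha\Theta_\alpha$.

A sample from $\alpha$ has a known cost $c^\alpha$, and a budget $c^0$ arrives in every period. Costs may be vectors, in which case inequalities are read coordinatewise. We assume only that $c^1<c^0$. Policies may randomize. Let $T(n)=(T^1(n),\dots,T^k(n))$ be the sample counts after $n$ periods, and let $\mathcal C(n)$ be the total cost.

Burnetas, Kanavetas and Katehakis (2015), henceforth BKK, require $\mathcal C(n)\le nc^0$ on every sample path. They obtain a regret constant $M(\theta)$ that is a sum of terms of the type in Lai and Robbins (1985). Their lower bound depends on the unspent budget being nonnegative, through Markov's inequality in their Proposition 1. Suppose instead that a lender permits a limited overdraft, on condition that no money is added on average:

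$$E_\theta\,\mathcal C(n)\le nc^0\quad\text{and}\quad \mathcal C(n)\le nc^0+B(n)\ \text{ a.s.},\qquad\text{for all }n\text{ and }\theta. \tag{1}$$

The complete information benchmark is unchanged. Does the credit make learning cheaper, and by how much?

We answer this for $B(n)=\beta n+n^\gamma$, with $\beta\ge0$ and $0<\gamma<1$. This family runs from nearly the BKK constraint to a constraint in expectation only, since the second condition in (1) is void for large $\beta$. Theorem 1 gives a lower bound $M_B(\theta)$ on the regret constant, and Theorem 2 attains it for all $\theta$. For Normal populations with one cost and a unique nondegenerate optimum, Section 6 shows the following.

- If the budget is slack, then $M_B<M$ for every $\gamma>0$. With only one population cheaper than $c^0$, the credit line $n^\gamma$ gives $M_B=(1-\gamma)M$.
- If the budget binds, sublinear credit gives $M_B=M$. Linear credit can lower the constant, with a jump when it first covers uninterrupted use of the expensive optimal population.
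- If $k=2$ and $\beta>0$, the regret can be bounded in $n$ at every $\theta$.

The gain comes from a distinction between two errors. Sampling a population that belongs to no optimal solution is a loss that cannot be recovered. Sampling the right populations in the wrong proportions can be offset on other sample paths, as far as their credit allows. The difficulty is to offset it to within about $1/n$ per period, although its probability depends on the unknown $\theta$.

An expected cost constraint imposed only in the limit was studied by Burnetas and Kanavetas (2012), and several sample-path constraints by Burnetas, Kanavetas and Katehakis (2018). For logarithmic regret under hard budgets see also Flajolet and Jaillet (2015), Kumar and Kleinberg (2022), and Elumar, Tekin and Yağan (2025). Under constraints in expectation, X. Liu et al. (2021) obtain square root regret and Q. Liu et al. (2022) logarithmic regret, in broader models and without sharp constants. Luedtke, Kaufmann and Chambaz (2016) find a sharp additive constant when the expected cost is constrained conditionally on the past, which excludes offsetting across paths. We know of no published treatment of (1).

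Our lower bound uses programs of the kind introduced by Graves and Lai (1997). The pattern of estimating, testing and falling back appears in Lattimore and Szepesvári (2017) and Dong and Ma (2023). Our compensation step uses Rao–Blackwell estimation, in the spirit of the Bernoulli factories of Keane and O'Brien (1994).

## 2. The Linear Program and Other Preliminaries

Put $\delta^\alpha=c^\alpha-c^0$ and $\delta(x)=\sum_\alpha x_\alpha\delta^\alpha$. Let $\mathcal P_\beta$ be the set of probability vectors $x$ with $\delta(x)\le\beta$. For a vector of means $v$, the complete information program and its dual are

$$z^*(v)=\max_{x\in\mathcal P_0}v\cdot x=\min\{g:\ \lambda\ge0,\ \ \phi_\alpha:=g+\lambda\cdot\delta^\alpha-v_\alpha\ge0\ \text{ for all }\alpha\}.$$

Let $\Phi(v)$ be the set of reduced cost vectors $\phi$ of optimal dual solutions. It is convex, and it is compact because $\delta^1<0$. Let $F$ be the set of vertices of $\mathcal P_0$, that is, of basic feasible solutions (BFS). Define

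$$\Delta(x,v)=z^*(v)-v\cdot x,\qquad F_t(v)=\{b\in F:\Delta(b,v)\le t\},\qquad S_t(v)=\bigcup_{b\in F_t(v)}\operatorname{supp}b .$$

The set $S(v):=S_0(v)$ consists of the populations used by some optimal solution. Every $\phi\in\Phi(v)$ vanishes on it. With $\|\cdot\|$ the maximum norm,

$$|\Delta(x,v)-\Delta(x,v')|\le2\|v-v'\|. \tag{2}$$

Let $\Delta_0=\Delta_0(\theta)$ be the least positive value of $\Delta(b,\theta)$ over $b\in F$, or $1$ if there is none.

The regret of a policy $\pi$ is $R_\pi(\theta,n)=E_\theta D_n(\theta)$, where, for any optimal dual solution,

$$D_n(\theta):=nz^*(\theta)-\theta\cdot T(n)=\phi\cdot T(n)+\lambda\cdot\big(nc^0-\mathcal C(n)\big).$$

**Definition 1.** A policy is *$B$-feasible* if it satisfies (1). It is *$B$-uniformly fast* ($B$-UF) if, in addition, $R_\pi(\theta,n)\le n^{o(1)}$ for every $\theta\in\Theta$.

A $B$-feasible policy satisfies

$$R_\pi(\theta,n)\ge E_\theta\,\phi\cdot T(n),\qquad D_n(\theta)\ge-\|\lambda\|_1B(n),\qquad R_\pi(\theta,n)\ge\Delta_0\sum_{\alpha\notin S(\theta)}E_\theta T^\alpha(n). \tag{3}$$

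For the last inequality, write $E_\theta T(n)/n\in\mathcal P_0$ as a mixture of BFS.

Let $I_\alpha(u,v)$ be the Kullback–Leibler number between means $u,v$ in the closure $\overline\Theta_\alpha$. Write $I(\theta,\theta')$ for the vector with entries $I_\alpha(\theta_\alpha,\theta'_\alpha)$. We use three properties of our distributions.

**(C1)** There is $\sigma$ such that $I_\alpha(u,v)\ge(u-v)^2/(2\sigma^2)$.

**(C2)** Under mean $v$, the average $\bar X_n$ of the first $n$ outcomes lies in an interval $U$ with probability at most $\exp(-n\inf_{u\in U}I_\alpha(u,v))$. For $W\ge n$, the law of $\bar X_n$ given $\bar X_W=v$ is free of the parameter and obeys the same bound.

**(C3)** For each $\theta_\alpha\in\Theta_\alpha$ there is $C$ such that, for all $u$ near $\theta_\alpha$ and all $v$,
$$I_\alpha(u,v)\ge(1-C|u-\theta_\alpha|)\,I_\alpha(\theta_\alpha,v)-C|u-\theta_\alpha|.$$

These properties are verified in the Appendix, which also contains all proofs not given in the text.

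## 3. A Lower Bound for the Regret

Put
$$\kappa=1-\gamma\ \text{ if }\beta=0,\qquad \kappa=0\ \text{ if }\beta>0 .$$

Fix $\theta$. For $J\subseteq S(\theta)$ define the sets of alternatives

$$\Lambda=\{\theta'\in\Theta:\ \theta'=\theta\text{ on }S(\theta),\ \ z^*(\theta')>z^*(\theta)\},$$
$$\Lambda_J=\{\theta'\in\Theta:\ \theta'=\theta\text{ on }S(\theta),\ \ J\not\subseteq S(\theta')\}.$$

Under $\theta'\in\Lambda$ the old solutions cease to be optimal. Under $\theta'\in\Lambda_J$ some population of $J$ drops out of every optimal solution. Note that $\Lambda_J\subseteq\Lambda$, and that $\|\theta'-\theta\|\ge\Delta_0$ on $\Lambda$. Define

$$\mathcal N_J=\{\eta\in[0,\infty)^k:\ \ \eta\cdot I(\theta,\theta')\ge1\text{ on }\Lambda_J,\ \ \eta\cdot I(\theta,\theta')\ge\kappa\text{ on }\Lambda\},$$

and $G(J,\phi)=\inf_{\eta\in\mathcal N_J}\phi\cdot\eta$. The set $\mathcal N_J$ is convex, and it is nonempty by (C1).

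A *lottery* is a finite family of vectors $w^\ell\in\mathcal P_\beta$ with probabilities $p_\ell>0$. It is *optimal* if $\sum_\ell p_\ell w^\ell$ solves the linear program at $\theta$. Let

$$M_B(\theta)=\inf_{\text{optimal lotteries}}\ \max_{\phi\in\Phi(\theta)}\ \sum_\ell p_\ell\,G(\operatorname{supp}w^\ell,\phi). \tag{4}$$

The two information levels in $\mathcal N_J$ come from the following estimates.

**Proposition 1.** Let $\pi$ be $B$-UF.

(i) If $a\in S(\theta)$, $\theta'\in\Lambda_{\{a\}}$ and $\varepsilon>0$, then $P_{\theta'}(T^a(n)>\varepsilon n)\le n^{-1+o(1)}$.

(ii) If $\theta'\in\Lambda$, then $P_{\theta'}\big(\sum_{\alpha\notin S(\theta)}T^\alpha(n)\le\sqrt n\big)\le n^{-\kappa+o(1)}$.

**Lemma 1.** Let the events $\mathcal E_n$ depend on the first $n$ periods, and suppose $P_{\theta'}(\mathcal E_n)\le n^{-\nu+o(1)}$. Then, for every $\varepsilon>0$,
$$P_\theta\big(\mathcal E_n,\ \ T(n)\cdot I(\theta,\theta')<(\nu-\varepsilon)\log n\big)\to0 .$$

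**Theorem 1.** Every $B$-UF policy satisfies
$$\liminf_{n\to\infty}\frac{R_\pi(\theta,n)}{\log n}\ge M_B(\theta)\qquad\text{for all }\theta\in\Theta .$$

**Proof.** Assume the lower limit is finite, and pass to a subsequence attaining it. Let $\eta_n$ equal $T(n)/\log n$ outside $S(\theta)$ and zero on $S(\theta)$. By (3) these vectors are tight. So, along a further subsequence, $(T(n)/n,\eta_n)$ converges in law under $P_\theta$ to some $(w,\eta)$.

By (1), $w\in\mathcal P_\beta$ a.s. and $Ew\in\mathcal P_0$. Since the regret is $o(n)$, the vector $Ew$ is optimal. In particular $\operatorname{supp}w\subseteq S(\theta)$ a.s.

Take $a\in S(\theta)$ and $\theta'\in\Lambda_{\{a\}}$. By Proposition 1(i), Lemma 1 and the portmanteau theorem, the open set $\{w_a>\varepsilon,\ \eta\cdot I(\theta,\theta')<1-\varepsilon\}$ has probability zero for each $\varepsilon>0$.

The event in Proposition 1(ii) has $P_\theta$-probability tending to one, by (3). The same argument therefore gives $\eta\cdot I(\theta,\theta')\ge\kappa$ a.s. for each $\theta'\in\Lambda$.

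Apply these conclusions to countable dense subsets of $\Lambda$ and of each $\Lambda_{\{a\}}$. Since $I$ is continuous and $\Lambda_J=\bigcup_{a\in J}\Lambda_{\{a\}}$, we obtain $\eta\in\mathcal N_{\operatorname{supp}w}$ a.s. By (3) and Fatou's lemma, for every $\phi\in\Phi(\theta)$,

$$\lim\frac{R_\pi(\theta,n)}{\log n}\ge E\,\phi\cdot\eta\ge\sum_JP(\operatorname{supp}w=J)\,G(J,\phi).$$

The vector $E[w\mid\operatorname{supp}w=J]$ lies in $\mathcal P_\beta$ and has support $J$. These vectors, with the displayed probabilities, form an optimal lottery that does not depend on $\phi$. ∎

## 4. Randomized Blocks and Plans

The blocks of BKK balance the budget on each path. Ours instead prescribe the law of every period exactly, and keep the counts close to their expectations.

Let $\psi(\sum_id_i2^i)=\sum_id_i2^{-i-1}$, for binary digits $d_i$, be the van der Corput sequence. To run a *block with frequency $y$*, divide $[0,1)$ into intervals of lengths $y_1,\dots,y_k$ and draw a fresh uniform variable $U$. In period $t=0,1,\dots$ of the block, sample the population whose interval contains $U+\psi(t)$ modulo $1$.

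**Lemma 2.** Given the history before the block, the population sampled in each period has law $y$. After $t$ periods, the count of each $\alpha$ is within $1+\log_2t$ of $ty_\alpha$.

We next specify how an estimate determines the frequencies. Given a large integer $H$ and an estimate $\hat\theta\in\overline\Theta$, put

$$h=H^{-1/4},\qquad r=H^{-2},\qquad \hat F=F_{h/2}(\hat\theta),\qquad \Gamma(v)=\max_{b\in\hat F}\Delta(b,v).$$

Let $\hat I(v)$ be the vector with entries $\inf\{I_\alpha(u,v_\alpha):|u-\hat\theta_\alpha|\le r\}$.

A *plan* is a lottery $(p_\ell,w^\ell)$ together with probability vectors $y^\ell$, which will be used for testing. It must satisfy three conditions.

**(P1)** The mean $x:=\sum_\ell p_\ell w^\ell$ lies in the convex hull of $\hat F$.

**(P2)** All $y^\ell_\alpha\ge H^{-2}$, and $\bar y:=\sum_\ell p_\ell y^\ell\in\mathcal P_0$.

**(P3)** For all $\ell$ and all $v\in\overline\Theta$,
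$$Hy^\ell\cdot\hat I(v)\ge1+h\ \text{ if }\operatorname{supp}w^\ell\not\subseteq S_h(v),\qquad Hy^\ell\cdot\hat I(v)\ge\kappa+h\ \text{ if }\Gamma(v)>h .$$

For each $H$ and $\hat\theta$, select a plan that minimizes $H\Delta(\bar y,\hat\theta)$ to within $1/H$. Only countably many $\hat\theta$ will occur, so the selection is measurable.

**Lemma 3.** (i) For all large $H$, a plan exists for every $\hat\theta$.

(ii) Fix $\theta$ and suppose $\|\hat\theta-\theta\|\le r/2$. For large $H$, the mean $x$ of the selected plan is optimal at $\theta$. Moreover $H\Delta(\bar y,\theta)\le M_B(\theta)+o(1)$ as $H\to\infty$, uniformly in such $\hat\theta$.

## 5. An Asymptotically Optimal Policy

Fix $x^\circ\in\mathcal P_0$ with positive entries, which is possible since $\delta^1<0$. Let $e_1$ be the first unit vector. The integers $s_0$ and $n_0$ below are large constants that do not depend on $\theta$.

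Draw $V$ uniformly from $[0,1)$ and put $m_s=\exp(2^{s+V})$, so that $m_{s+1}=m_s^2$. Time is divided into *rounds*, indexed by the integers $m\ge m_{s_0}$. *Stage* $s$ consists of the rounds with $m_s\le m<m_{s+1}$. In round $m$ of stage $s$ we use

$$H=\lfloor m_s^{1/3}\rfloor,\qquad L=m^2,\qquad \bar q=e^{-(\kappa+h)L}.$$

Thus $m^{1/6}-1\le H\le m^{1/3}$ and $hL\ge m$.

**COMPENSATING POLICY $\pi^B$.** First sample population 1 for $n_0$ periods. Then perform Step 0 at the start of each stage, and Steps 1–3 in each round.

**Step 0 (pilot).** Run a block of length $H^5$ with frequency $x^\circ$. Let $\hat\theta$ be its sample means, rounded down to multiples of $r/4$. Take the selected plan and draw $\ell$ with probabilities $p_\ell$. Keep $(w,y)=(w^\ell,y^\ell)$ for the whole stage.

**Step 1 (test).** Run a block with frequency $y$, of the length that brings the test blocks of this stage to $(H+1)L$ periods in total. Let $n_\alpha=\lceil HLy_\alpha\rceil$. The test *passes* if, for every $\alpha$, the average of the first $n_\alpha$ outcomes of $\alpha$ in these blocks is within $r$ of $\hat\theta_\alpha$.

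**Step 2 (audit).** Run $2L+1$ blocks of length $m^4$, numbered $0,\dots,2L$. Use frequency $x$ if the test passed and $x^\circ$ if it failed. After a failure, let $v^i_\alpha$ be the average of the first $m^3$ outcomes of $\alpha$ in block $i$. Let $\tilde x$ be the average of the BFS in $F_{2h}(v^0)$, and put

$$\hat q_i=\min\Big\{\bar q,\ \prod_\alpha P\big(|\bar X^\alpha_{n_\alpha}-\hat\theta_\alpha|\le r\ \big|\ \bar X^\alpha_{m^3}=v^i_\alpha\big)\Big\},\qquad Q=\sum_{i=1}^{2L}\hat q_1\cdots\hat q_i .$$

By (C2), these quantities can be computed without knowing $\theta$.

**Step 3 (main block).** Set

$$f=\begin{cases}w&\text{if the test passed, or it failed and }\Gamma(v^0)\le2h,\\ \tilde x+Q(\tilde x-w)&\text{if it failed, }\Gamma(v^0)>2h\text{ and }\operatorname{supp}w\subseteq\operatorname{supp}\tilde x,\\ \tilde x&\text{otherwise.}\end{cases}$$

Run a block of length $\lceil e^L\rceil$ with frequency $(1-e^{-L})f+e^{-L}e_1$.

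**Remark 1.** Suppose the pilot was misleading, and let $q$ be the probability that the test passes nevertheless. Then $Q$ is a nearly unbiased estimate of $q/(1-q)$, and
$$qw+(1-q)\Big(\tilde x+\frac q{1-q}(\tilde x-w)\Big)=\tilde x .$$
So the paths that detect the error cancel the imbalance of the paths that miss it. Conditioning on $v^i$ keeps $Q$ of order $\bar q$ on every path, which is what the credit line can finance.

The policy is well defined for large $s_0$. By Lemma 2, rounding in the test blocks loses $O(m\log m)$ samples of a population, while the surplus is $Ly_\alpha\ge m^{4/3}$. An audit block with frequency $x^\circ$ supplies $m^3\ge n_\alpha$ samples of each population. Finally, $f$ is a probability vector, because $Q\le2\bar q$ and the positive entries of $\tilde x$ are bounded below by a constant.

For the analysis, give each pilot block, each audit block, and the test blocks of each stage taken together, their own independent supply of outcomes. Then $v^i$ and $\tilde x$ are defined even when the test passes. Put
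$$x^\dagger=x\ \text{ if }\Gamma(v^0)\le2h,\qquad x^\dagger=\tilde x\ \text{ otherwise}.$$
In both cases $x^\dagger\in\mathcal P_0$. Given $V$, all block lengths are deterministic.

**Lemma 4.** For large $s_0$, in every round and for every $\theta$,
$$P_\theta(\|v^i-\theta\|>h/4\mid V)\le e^{-2L},\qquad \big\|E_\theta[f-x^\dagger\mid V]\big\|\le5e^{-(1+h)L}.$$

**Lemma 5.** For suitable $s_0$ and $n_0$, the policy $\pi^B$ is $B$-feasible. Moreover, given $V$, the expected cost of every single period is at most $c^0$.

**Theorem 2.** The policy $\pi^B$ is $B$-UF, and
$$\lim_{n\to\infty}\frac{R_{\pi^B}(\theta,n)}{\log n}=M_B(\theta)\qquad\text{for all }\theta\in\Theta .$$

**Proof.** Fix $\theta$ and $\varepsilon>0$, and condition on $V$. Let $m=\lceil\sqrt{\log n}\,\rceil$, and let $s$ be the stage of round $m$. That round ends no earlier than period $n$. By Lemma 5, each period has nonnegative expected regret. It therefore suffices to bound the regret through round $m$.

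The opening periods, and the stages with $H$ below any fixed threshold, have total length bounded uniformly in $V$. In the other stages we treat the four kinds of blocks in turn. Constants $c,C>0$ may depend on $\theta$.

*Pilot blocks.* Their total length is $O(m^{5/3})$.

*Audit blocks.* By (C1) and (C2), the event $\|\hat\theta-\theta\|\le r/2$ fails with probability at most $Ce^{-cH}$. The same bound holds for the event that all test averages are within $r/2$ of $\theta$, since $n_\alpha r^2\ge H$. On these two events the test passes and $x$ is optimal, by Lemma 3. The audit of a round $m'$ has length $O(m'^6)$, and $H\ge m'^{1/6}-1$. Hence each audit contributes $O(1)$.

*Main blocks.* Suppose $3h<\Delta_0$ and $\|v^0-\theta\|\le h/4$. By (2), every BFS in $F_{2h}(v^0)$ is optimal at $\theta$. In both cases of its definition, $x^\dagger$ is a mixture of such BFS, whatever the pilot was. By Lemma 4 the expected regret per period is $O(e^{-L})$. Hence each main block contributes $O(1)$.

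*Test blocks.* Given the pilot, each test period has law $\bar y$. By Lemma 3 and the bound on the pilot error,
$$(H+1)\,E_\theta[\Delta(\bar y,\theta)\mid V]\le M_B(\theta)+\varepsilon$$
for large $H$. The final values of $L$ in the completed stages sum to at most $2m_s^2$. So the test blocks contribute at most $(M_B(\theta)+\varepsilon)(m^2+2m_s^2)$.

It remains to average over $V$. We have $\log m_s=2^{-V'}\log m$, where $V'$ is the fractional part of $\log_2\log m-V$. Since $V'$ is uniform, $E(m_s/m)^2\to0$ by dominated convergence. As $m^2\sim\log n$, the upper limit of $R_{\pi^B}(\theta,n)/\log n$ is at most $M_B(\theta)+\varepsilon$.

Thus $\pi^B$ is $B$-UF, and Theorem 1 supplies the matching lower bound. ∎

**Remark 2.** The schedule was chosen for ease of proof. We make no claim about the performance of $\pi^B$ at moderate horizons.

## 6. Normal Distributions with a Single Cost

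Let all populations be Normal, with scalar costs $c^1<\dots<c^d<c^0<c^{d+1}<\dots<c^k$. Call $\alpha$ *cheap* if $\alpha\le d$, and *expensive* otherwise. Suppose that the optimal solution $x$ at $\theta$ is unique. Its support $b$ is either $\{i\}$ with $i$ cheap, or $\{i,j\}$ with $i\le d<j$.

Every BFS is nondegenerate. So the dual solution is unique and $\phi_\alpha>0$ for $\alpha\notin b$. Also $\lambda=0$ if $b=\{i\}$, and $\lambda>0$ if $b=\{i,j\}$. The constant of BKK is
$$M=\sum_{\alpha\notin b}2\sigma_\alpha^2/\phi_\alpha .$$

For $a\in b$, let $G_a$ be the minimum of $\sum_{\alpha\notin b}2\sigma^2_\alpha\phi_\alpha/\omega_\alpha$ over $\omega_\alpha\in(0,\infty]$, subject to the following constraints, in which $\alpha,\alpha'\notin b$.

**(a)** $\omega_\alpha\le\phi_\alpha^2$ if $c^\alpha$ and $c^a$ are on the same side of $c^0$. Otherwise $\omega_\alpha\le\phi_\alpha^2/\kappa$, which is void when $\kappa=0$.

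**(b)** $t^2\omega_\alpha+(1-t)^2\omega_{\alpha'}\le(t\phi_\alpha+(1-t)\phi_{\alpha'})^2$ whenever $\alpha\le d<\alpha'$ and $c^a=tc^\alpha+(1-t)c^{\alpha'}$ with $0<t<1$.

**(c)** $\omega_\alpha\le(\theta_a-\theta_\alpha)^2$ whenever $\alpha\le d<a$.

**Theorem 3.** If $b=\{i\}$, then $M_B(\theta)=G_i$. If $b=\{i,j\}$, then

$$M_B(\theta)=\begin{cases}M-\dfrac{\beta}{\beta+|\delta^i|}\,(M-G_i),&0\le\beta<\delta^j,\\[2mm] x_iG_i+x_jG_j,&\beta\ge\delta^j .\end{cases}$$

Always $\kappa M\le G_a\le M$. The inequality $G_a<M$ holds exactly when some population outside $b$ has its cost on the opposite side of $c^0$ from $c^a$.

When $b=\{1\}$, constraints (b) and (c) are absent, and

$$M_B(\theta)=\sum_{1<\alpha\le d}\frac{2\sigma_\alpha^2}{\theta_1-\theta_\alpha}+\kappa\sum_{\alpha>d}\frac{2\sigma_\alpha^2}{\theta_1-\theta_\alpha}.$$

The credit line $n^\gamma$ thus removes a fraction $\gamma$ of the exploration of each expensive population. Yet at such a parameter, (3) shows that a $B$-UF policy is overdrawn at time $n$ with probability at most $n^{-1+o(1)}$. The credit is valuable because it would be available if the parameter were different.

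For a binding budget, take costs $(1,2,4,5)$, $c^0=3$, unit variances and $\theta=(0,0,2,4)$. Then $b=\{1,4\}$ and $M=4$. For $\beta>0$ we have $G_1=2$ and $G_4=17/8$. The constant $M_B=4-2\beta/(\beta+2)$ decreases towards $3$ on $0\le\beta<2$. At $\beta=2$ it drops to $33/16$, and it stays there.

**Remark 3.** A policy that is feasible in the sense of BKK is $B$-feasible for $\beta=0$ and every $\gamma$. Since $M_B\ge(1-\gamma)M$, letting $\gamma\to0$ recovers their lower bound in the present setting.

For $k=2$ and $\beta>0$, Theorem 3 gives $M_B=0$. The regret can in fact be bounded, whereas without credit $M=2\sigma_2^2/(\theta_1-\theta_2)$ when $\theta_1>\theta_2$.

**Proposition 2.** If $k=2$ and $\beta>0$, there is a $B$-feasible policy $\pi$ with $\sup_nR_\pi(\theta,n)<\infty$ for every $\theta$.

## Appendix: Proofs

**Verification of (C1)–(C3).** Property (C1) is immediate for the Normal, and is Pinsker's inequality for the Bernoulli.

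The first part of (C2) is Chernoff's bound. Given $\bar X_W=v$, a Normal average $\bar X_n$ has law $N(v,\sigma_\alpha^2(1/n-1/W))$, which obeys the same bound. A Bernoulli average becomes an average of draws without replacement. By Theorem 4 of Hoeffding (1963), its moment generating function is at most that for draws with replacement, so Chernoff's bound applies again.

For (C3), let $\vartheta$ denote the natural parameter. Convexity in $u$ gives
$$I_\alpha(u,v)\ge I_\alpha(\theta_\alpha,v)-|u-\theta_\alpha|\,|\vartheta(v)-\vartheta(\theta_\alpha)| .$$
In both families $|\vartheta(v)-\vartheta(\theta_\alpha)|\le C(1+I_\alpha(\theta_\alpha,v))$. For Bernoulli $v\in\{0,1\}$, both sides of (C3) are infinite. ∎

**Proof of Proposition 1.** (i) Since $a\notin S(\theta')$, (3) gives $E_{\theta'}T^a(n)\le n^{o(1)}$. Apply Markov's inequality.

(ii) Only $\beta=0$ needs proof. On the stated event $(\theta'-\theta)\cdot T(n)=O(\sqrt n)$. By (3), for some $c>0$ and all large $n$,
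$$D_n(\theta')=n\big(z^*(\theta')-z^*(\theta)\big)+D_n(\theta)-(\theta'-\theta)\cdot T(n)\ge cn .$$
Let $\lambda'$ be an optimal multiplier at $\theta'$. The variable $D_n(\theta')+\|\lambda'\|_1n^\gamma$ is nonnegative, and its $P_{\theta'}$-mean is $O(n^\gamma)$. Markov's inequality bounds the probability of the event by $O(n^{\gamma-1})$. ∎

**Proof of Lemma 1.** This is the change of measure of Lai and Robbins. Let $Z_n$ be the log likelihood ratio of $\theta$ to $\theta'$ after $n$ periods. On the event in question, $T^\alpha(n)\le C\log n$ for every $\alpha$ with $\theta'_\alpha\ne\theta_\alpha$.

By the strong law, the log likelihood ratio of the first $t$ outcomes of $\alpha$ equals $tI_\alpha(\theta_\alpha,\theta'_\alpha)+o(\log n)$, uniformly in $t\le C\log n$, almost surely under $P_\theta$. The probability of the event is therefore at most
$$o(1)+P_\theta\big(\mathcal E_n,\ Z_n\le(\nu-\varepsilon/2)\log n\big)\le o(1)+n^{\nu-\varepsilon/2}P_{\theta'}(\mathcal E_n),$$
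which tends to zero. ∎

**Proof of Lemma 2.** Each $U+\psi(t)$ is uniform modulo 1. The binary expansion of $t$ splits $\{0,\dots,t-1\}$ into at most $1+\log_2t$ dyadic ranges. A range of size $2^i$ is mapped to a translate of the grid $2^{-i}\mathbb Z$ modulo 1. The number of its points in an interval of length $y_\alpha$ is within one of $2^iy_\alpha$. ∎

**Proof of Lemma 3.** (i) Take a single $w=b\in\hat F$, with $y=x^\circ$. Either hypothesis in (P3) implies $\Gamma(v)>h$. Since $\Gamma(\hat\theta)\le h/2$, (2) gives $\|v-\hat\theta\|>h/4$. By (C1),
$$Hy\cdot\hat I(v)\ge H\min_\alpha x^\circ_\alpha\,\frac{(h/4-r)^2}{2\sigma^2}.$$
The right side tends to infinity with $H$, so (P3) holds.

(ii) For large $H$, (2) gives $\hat F=F_0(\theta)$, so $x$ is optimal. Also $H\Delta(\bar y,\hat\theta)$ and $H\Delta(\bar y,\theta)$ differ by at most $1/H$ for every plan. It therefore suffices to show that, for each $\varepsilon>0$ and all large $H$, some plan has $H\Delta(\bar y,\theta)\le M_B(\theta)+C\varepsilon$, with $C$ independent of $\varepsilon$.

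*The amounts of exploration.* Choose an optimal lottery within $\varepsilon$ of the infimum in (4), and let $J_\ell=\operatorname{supp}w^\ell$. For a bilinear function on a product of convex sets, one of them compact, supremum and infimum may be interchanged (Sion, 1958). Hence there are $\eta^\ell\in\mathcal N_{J_\ell}$ whose mean $\bar\eta=\sum_\ell p_\ell\eta^\ell$ satisfies $\max_{\phi\in\Phi(\theta)}\phi\cdot\bar\eta\le M_B(\theta)+2\varepsilon$.

Add $\varepsilon$ to every coordinate of every $\eta^\ell$. Then increase a coordinate in $S(\theta)$ so that all the $\eta^\ell$ have the same sum. After these changes,
$$\max_{\phi\in\Phi(\theta)}\phi\cdot\bar\eta\le M_B(\theta)+C\varepsilon .$$
By (C1), every inequality defining $\mathcal N_{J_\ell}$ now holds with margin $\varepsilon'=\varepsilon\Delta_0^2/(2\sigma^2)$.

*Financing the exploration.* Maximize $\theta\cdot u$ over $u\ge0$, subject to $\sum_\alpha(u_\alpha+\bar\eta_\alpha)=H/2$ and $\delta(u+\bar\eta)\le0$. For large $H$ a multiple of $e_1$ is feasible. For a maximizer $u$, put $y'=2(u+\bar\eta)/H\in\mathcal P_0$. Linear programming duality gives
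$$\tfrac H2\Delta(y',\theta)=\max\Big[\tfrac H2\big(z^*(\theta)-g\big)+\phi\cdot\bar\eta\Big],$$
where the maximum is over the dual polyhedron of Section 2 at $\theta$.

That polyhedron contains no line, so the maximum is attained at one of its finitely many vertices. For large $H$ this vertex has $g=z^*(\theta)$. Thus $\tfrac H2\Delta(y',\theta)\le M_B(\theta)+C\varepsilon$.

Let $x^*$ be an optimal solution with support $S(\theta)$, and set
$$y^\ell=\frac{y'+x^*}2+\frac{\eta^\ell-\bar\eta}H .$$
Each $y^\ell$ sums to one, and $Hy^\ell\ge\eta^\ell+Hx^*/2$. So (P1) and (P2) hold for large $H$, and $H\Delta(\bar y,\theta)=\tfrac H2\Delta(y',\theta)$.

*Verification of (P3).* By (C3),
$$Hy^\ell\cdot\hat I(v)\ge(1-Cr)\,Hy^\ell\cdot I(\theta,v)-C/H .$$
It is thus enough to show that $Hy^\ell\cdot I(\theta,v)$ exceeds the relevant level, $1$ or $\kappa$, by at least $\varepsilon'$.

If $v\notin\Theta$, this quantity is infinite. If $|v_\alpha-\theta_\alpha|>h/2$ for some $\alpha\in S(\theta)$, it is at least $Hx^*_\alpha h^2/(16\sigma^2)$, which tends to infinity.

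Otherwise, let $v'$ equal $\theta$ on $S(\theta)$ and $v$ elsewhere, so that $\|v-v'\|\le h/2$. There are two cases, each using (2).

- If $\Gamma(v)>h$, then $\Gamma(v')>0$, so $v'\in\Lambda$.
- If $J_\ell\not\subseteq S_h(v)$, then $v'\in\Lambda_{J_\ell}$, because $S(v')\subseteq S_h(v)$.

In both cases $Hy^\ell\cdot I(\theta,v)\ge\eta^\ell\cdot I(\theta,v')$, which has the required margin. ∎

**Proof of Lemma 4.** Call $v^i$ *accurate* if $\|v^i-\theta\|\le h/4$. By (C1) and (C2), accuracy fails with probability at most $2k\exp(-m^3h^2/(32\sigma^2))$. Since $h^2\ge m^{-1/6}$, this is at most $e^{-2L}$ for large $s_0$.

Condition on $V$, the pilot, the index $\ell$, and an accurate $v^0$. Let $q$ be the conditional probability that the test of this round passes. The test result and $v^1,\dots,v^{2L}$ are conditionally independent.

*Case 1: $\Gamma(v^0)\le2h$.* Then $f=w$, whatever the test result.

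*Case 2: $\Gamma(v^0)>2h$ and $\operatorname{supp}w\subseteq\operatorname{supp}\tilde x$.* By (2), $\Gamma(v)>h$ for every $v$ within $h/4$ of $\theta$. By (C2) and (P3), $q\le\bar q$. For the same reason, the product in the definition of $\hat q_i$ is at most $\bar q$ whenever $v^i$ is accurate.

That product lies in $[0,1]$ and has mean exactly $q$. Hence the common mean $q'$ of the $\hat q_i$ satisfies $0\le q-q'\le e^{-2L}$. By independence, $EQ=\sum_{i=1}^{2L}q'^{\,i}$. Since $\bar q\le1/e$, it follows that
$$\Big|EQ-\frac q{1-q}\Big|\le4e^{-2L}.$$
The conditional mean of $f$ is $\tilde x+\big((1-q)EQ-q\big)(\tilde x-w)$, which is within $4e^{-2L}$ of $\tilde x$.

*Case 3: $\Gamma(v^0)>2h$ and $\operatorname{supp}w\not\subseteq\operatorname{supp}\tilde x$.* By (2), $S_h(\theta)\subseteq S_{2h}(v^0)=\operatorname{supp}\tilde x$. So (C2) and (P3) give $q\le e^{-(1+h)L}$. The conditional mean of $f$ is $qw+(1-q)\tilde x$, which is within $q$ of $\tilde x$.

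Now average over $\ell$, which is independent of $v^0$. Neither the occurrence of Case 1 nor the vector $\tilde x$ depends on $\ell$. In Case 1 the average of $f$ is exactly $x$. Otherwise it is within $4e^{-(1+h)L}$ of $\tilde x$. An inaccurate $v^0$ adds at most $e^{-2L}$ to the error. ∎

**Proof of Lemma 5.** Constants in this proof do not depend on $\theta$ or $V$.

*Expected cost.* Given $V$, the law of each opening, pilot or audit period is a mixture of points of $\mathcal P_0$. Given also the pilot, each test period has law $\bar y\in\mathcal P_0$. In a main block, Lemma 4 bounds the expected net cost of a period by
$$Ce^{-(1+h)L}+e^{-L}\delta^1 .$$
This is negative for large $s_0$, since $hL\ge m$.

*Sample-path cost.* In the three cases of Step 3, $\delta(f)$ is at most $\beta$, $C\bar q$ and $0$, respectively. Mixing with $e_1$ preserves these bounds.

If $\beta>0$, take $s_0$ so large that $C\bar q\le\beta$. If $\beta=0$, then for $t\le\lceil e^L\rceil$,
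$$C\bar q\,t=Ce^{-hL}\,t^\gamma\,(te^{-L})^{1-\gamma}\le2Ce^{-m}t^\gamma ,$$
and $\sum_m2Ce^{-m}\le1/2$ for large $s_0$. In either case, apart from rounding, the main blocks add at most $\beta n+n^\gamma/2$ to $\mathcal C(n)-nc^0$.

By Lemma 2, the rounding errors and all other blocks through round $m$ add $O(m^7)$. If period $n$ lies in round $m$, then either this is the first round or $n\ge e^{(m-1)^2}$. So these terms are at most $C_1+n^\gamma/2$, where $C_1$ does not depend on $n_0$. Choose $n_0$ so that the opening periods save at least $C_1$ in every coordinate. ∎

**Proof of Theorem 3.** Plot the points $(c^\alpha,\theta_\alpha)$. The dual solution is a line of slope $\lambda$ through the points of $b$, lying at height $\phi_\alpha$ above point $\alpha$. Consider $\theta'$ equal to $\theta$ on $b$, and put $\omega_\alpha=2\sigma_\alpha^2/\eta_\alpha$. For $g>0$, the Cauchy–Schwarz inequality gives

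$$\inf\Big\{\eta\cdot I(\theta,\theta'):\ \sum_{\alpha\notin b}t_\alpha(\theta'_\alpha-\theta_\alpha)>g\Big\}=\frac{g^2}{\sum_{\alpha\notin b}t_\alpha^2\omega_\alpha}. \tag{5}$$

By nondegeneracy, $\theta'\in\Lambda$ exactly when some point rises above the line. So the constraints coming from $\Lambda$ are $\omega_\alpha\le\phi_\alpha^2/\kappa$ for all $\alpha\notin b$.

For $a\in b$, consider three kinds of change, with $\alpha,\alpha'\notin b$.

- (A) A point $\alpha$ on the same side of $c^0$ as $a$ rises above the line.
- (B) The chord joining a cheap $\alpha<a$ to an expensive $\alpha'>a$ passes above point $a$.
- (C) Population $a$ is expensive, and a cheap $\alpha$ has $\theta'_\alpha>\theta_a$.

Under (B) or (C), any solution using $a$ can be improved, so $a\notin S(\theta')$. For (A), the infimum in (5) is approached by moving $\alpha$ alone. Every optimal BFS then contains $\alpha$, and hence does not contain $a$.

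Conversely, suppose none of (A), (B), (C) occurs. We show that $a\in S(\theta')$.

For $a=i$, let $\lambda'$ be the largest of $\lambda$ and the slopes from $i$ to the expensive points. If $\lambda'=\lambda$, no point is above the old line, and $b$ stays optimal. Otherwise the line of slope $\lambda'$ through $i$ meets an expensive $\alpha'\notin b$, and no expensive point lies above it. No cheap point to the right of $i$ lies above it, since (A) fails. No point to the left of $i$ does, since (B) fails. Thus $\{i,\alpha'\}$ is optimal.

For $a=j$, let $\lambda'$ be the smallest of $\lambda$ and the slopes from the cheap points to $j$. It is nonnegative since (C) fails. If $\lambda'=\lambda$, then $b$ stays optimal. Otherwise the line of slope $\lambda'$ through $j$ meets a cheap $\alpha\notin b$, and no cheap point lies above it. Expensive points above it are excluded on the left of $j$ by the failure of (A), and on the right by the failure of (B). Thus $\{\alpha,j\}$ is optimal.

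By (5), the set $\mathcal N_{\{a\}}$ is therefore described by (a)–(c), and $G(\{a\},\phi)=G_a$. Constraint (a) gives $G_a\ge\kappa M$.

The choice $\omega_\alpha=\phi_\alpha^2$ has value $M$. It satisfies (b) strictly. It also satisfies (c) strictly, since $\theta_j-\theta_\alpha=\phi_\alpha+\lambda(c^j-c^\alpha)$. As $\kappa<1$, this choice can be improved exactly when some $\alpha\notin b$ lies on the opposite side of $c^0$ from $a$. For $J=\{i,j\}$, constraint (a) forces $\omega_\alpha\le\phi_\alpha^2$ for all $\alpha$, so $G(\{i,j\},\phi)=M$.

If $b=\{i\}$, an optimal lottery uses only population $i$, and $M_B=G_i$.

If $b=\{i,j\}$, an optimal lottery consists of mixtures of $i$ and $j$. Let $p_i$ and $p_j$ be its probabilities of using $i$ alone and $j$ alone. Its value in (4) is
$$M-p_i(M-G_i)-p_j(M-G_j).$$
Always $p_i\le x_i$ and $p_j\le x_j$, and both bounds are attained when $\beta\ge\delta^j$. When $\beta<\delta^j$ we have $p_j=0$. The mean net cost is zero, which forces $p_i|\delta^i|\le(1-p_i)\beta$. Equality holds when the remaining probability is placed on the mixture with net cost $\beta$. ∎

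**Proof of Proposition 2.** We combine a test of power one (Robbins, 1970) with inverse sampling (Haldane, 1945).

Let $x=|\delta^1|/(|\delta^1|+\delta^2)$ be the frequency of population 2 that exhausts the budget. Choose $\xi\in(0,1)$ with $x(1+\xi)<1$ and $\xi|\delta^1|\le\beta/2$. For independent differences $Y_1,Y_2,\dots$, each an outcome of population 2 minus an outcome of population 1, put
$$\tau=\inf\{m:\ Y_1+\dots+Y_m<-Km^{3/4}\},\qquad q_m=P_\theta(\tau\le m).$$
By a union bound, $K$ can be fixed so that $q_m\le\xi/4$ for all $m$ whenever $\theta_2\ge\theta_1$. When $\theta_2<\theta_1$, the time $\tau$ has an exponential tail.

*The policy.* Round $m\ge1$ is a block of $Cm^2$ periods. If $\tau<m$, it uses only population 1. Otherwise it gives population 2 the frequency $x(1+Q_{m-1})$, where $Q_0=0$ and $Q_m\in[0,\xi]$ is defined next.

For a large integer $C$, a round with $\tau\ge m$ supplies $2m^2+1$ differences. One of them is $Y_m$. The others form $2m$ independent copies of $(Y_1,\dots,Y_m)$. Call a copy *stopped* if its stopping time is at most $m$. In an infinite sequence of copies, let $Z_m$ count the stopped copies that precede the $m$-th unstopped one. Then $Q_m=\min\{\xi,Z_m/m\}$ is determined by the first $2m$ copies.

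*Feasibility.* As before, regard the copies as defined even when they are not observed. Then $Q_m$ is independent of $\tau$, and $EZ_m/m=q_m/(1-q_m)$. In each period of round $m+1$, population 2 is sampled with probability
$$x(1-q_m)(1+EQ_m)\le x. \tag{6}$$
This gives the constraint in expectation.

On every path, the net cost per period is at most $\xi|\delta^1|\le\beta/2$, apart from rounding. The rounding errors total $O(m\log m)$ after order $m^3$ periods. An opening run of population 1, of fixed length, therefore secures the sample-path constraint.

*Regret.* If $\theta_2<\theta_1$, the regret is at most $(\theta_1-\theta_2)\sum_mCm^2P_\theta(\tau\ge m)$, which is finite.

If $\theta_2\ge\theta_1$, then $Z_m$ is a sum of $m$ independent geometric variables of mean at most $\xi/3$. The shortfall in (6) is at most $E(Z_m/m-\xi)^+$, which is exponentially small in $m$ by Chernoff's bound. The expected regret of a period is $\theta_2-\theta_1$ times this shortfall. The sum over all periods is therefore finite. ∎
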